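\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm}
\let\proof\relax \let\endproof\relax
\usepackage{amsthm}
\usepackage[noadjust]{cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\row}{row}
\newtheorem{defin}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\title{\LARGE \bf Sensor Placement for Target Observability of Arbitrary Structured Networks: A Quadratic Guarantee and Conditional Lower Bounds}
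\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In full-state problems, any method that places drivers in a network also places sensors. For a target subset of nodes, this transfer has been established under a strong duality condition, leaving open the placement of sensors in general graphs. Here, we give a deterministic polynomial-time algorithm for every directed graph with generic weights, where each sensor measures one node and any subset of the targets may be unmeasurable. If the optimum is $k$, there are $r$ targets of which $h$ are unmeasurable, and in-degrees are at most $\Delta$, the algorithm uses at most $(2+\ln r)k+\min\{h,k\}\min\{\Delta,k\}$ sensors. Assuming that 3SAT has no randomized subexponential-time algorithms, we prove that the resulting $O(k^2)$ guarantee is optimal up to a factor polylogarithmic in $k$, even in undirected networks. Driver placement, by contrast, always has a randomized logarithmic approximation, so the algorithmic duality fails in general. Under a stronger hypothesis on 3SAT, we show that if nontarget nodes may also be unmeasurable, then not even $2^{\mathrm{poly}(k)}$ sensors can be guaranteed, already for one target.
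\end{abstract}

%=======================================================================
\section{Introduction}

The controllability and observability of a network with generic weights are determined by its graph \cite{Lin1974}. Reversing the edges exchanges the two properties, so one matching algorithm yields both a minimum set of drivers and a minimum set of sensors \cite{Liu2011,Pequito2016}. In large networks, however, one often needs to control or estimate only a few \textit{target} nodes, which can require far fewer devices \cite{Gao2014,Montanari2022}.

Target controllability and target observability are not dual in general. Montanari, Duan, and Motter \cite{Montanari2023} related them through a weak and a strong duality, and used the latter to apply a driver placement algorithm to sensor placement. They identified the remaining sensor placement problems as a class with no available solver (the white region in \cite[Fig.~2]{Montanari2023}). Later work characterized target observability for all graphs, proved that selecting a minimum number of sensors is NP-hard, and solved design problems for generically diagonalizable systems \cite{Zhang2025,Zhang2024}. NP-hardness does not separate sensors from drivers, because both problems contain set cover. Two questions therefore remain: how well can sensors be placed in an arbitrary graph, and can some other form of duality make them as easy to place as drivers?

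In this paper, we answer both questions for linear systems with generic weights and single-node sensors, when any subset of the targets may be unmeasurable. This includes the setting of \cite{Montanari2023}, where no target is measured directly. We first show that an unmeasured target can be estimated only if it has a successor whose predecessors carry no unobservable zero mode (Theorem~\ref{thm.local}). This leads to an algorithm for all graphs that uses $O(k^2)$ sensors when $k$ suffice (Theorem~\ref{thm.alg}). For $r$ targets, its approximation ratio is $\ln r+O(1)$ if the in-degrees or the number of unmeasurable targets are bounded.

We then prove that no polynomial-time algorithm improves the quadratic guarantee by more than a polylogarithmic factor, unless 3SAT has randomized subexponential-time algorithms (Theorem~\ref{thm.lower}). Moreover, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, sensor placement has no approximation-preserving reduction to driver placement (Corollary~\ref{cor.duality}). Finally, under a stronger hypothesis, the guarantee cannot be extended to unmeasurable nontarget nodes (Theorem~\ref{thm.candidates}).

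%=======================================================================
\section{Preliminaries}

Consider the system
\begin{equation}
\dot{\bm x}=A\bm x,\qquad \bm y=C_{\cS}\bm x,
\end{equation}
with nodes $\cX=\{1,\ldots,n\}$. Each entry of $A$ is either zero or an independent weight $a_{ij}$. The graph $\cG(A)=\{\cX,\mathcal E\}$ has an edge $j\to i$ for each weight $a_{ij}$, and it is \textit{undirected} if the zero pattern of $A$ is symmetric. Let $P(i)$ be the set of predecessors of $i$, which contains $i$ if $i$ has a self-edge, and let $\Delta=\max_i|P(i)|$.

We write $e_j$ for the $j$th unit row vector. The rows of $C_{\cS}$ are the $e_j$ with $j$ in the sensor set $\cS\subseteq\cX$. The target set $\cT\subseteq\cX$ has $r\geq1$ nodes, and $F=C_{\cT}$. For given weights, $F\bm x(0)$ is determined by the output if and only if \cite{Jennings2011}
\begin{equation}
\rank\begin{bmatrix}\cO_{\cS}\\ F\end{bmatrix}-\rank(\cO_{\cS})=0,
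\label{eq.rank}
\end{equation}
where $\cO_{\cS}$ is the observability matrix of $(C_{\cS},A)$.

\begin{defin}
A set $\cS$ is observing if \eqref{eq.rank} holds for almost all weights. Let $\cH\subseteq\cT$ be a set of $h$ hidden targets. Minimum sensor placement for target observability (MSPt) asks for a smallest observing set $\cS\subseteq\cX\setminus\cH$. Its size is denoted by $k$.
\end{defin}

The case $\cH=\cT$ is the standing rank assumption on $C$ and $F$ in \cite{Montanari2023}, while $\cH=\emptyset$ allows sensors everywhere. We define target observability generically, following \cite{Zhang2025}, since \eqref{eq.rank} can hold for special weights and fail for almost all others.

The corresponding driver problem (MDPt) asks for a smallest set of nodes, each driven by its own input, such that $\rank(F\mathcal C)=r$ generically, where $\mathcal C$ is the controllability matrix.

\begin{rem}\label{rem.drivers}
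The MDPt has a randomized polynomial-time $(1+\ln r)$-approximation for every graph and every set of forbidden nodes. This follows from a standard argument (cf.\ \cite{Olshevsky2014}). The generic rank of $F\mathcal C$ is the dimension of a sum of subspaces, one per driver. It is thus monotone, submodular, and at most $r$, so the greedy bound of \cite{Wolsey1982} applies. The rank is evaluated by substituting random weights.
\end{rem}

%=======================================================================
\section{Target Observability in General Graphs}

We separate target observability into a path condition and a condition on the zero eigenvalue of $A$. We then show that the latter constrains the neighborhood of every hidden target. No assumption is made on the Jordan form of $A$.

%-----------------------------------------------------------------------
\subsection{Paths and zero modes}

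Let $\K$ be the field of rational functions of the weights over $\mathbb Q$, so that generic ranks are ranks over $\K$. Let $R=\K[[z]]$ be the ring of formal power series. A series is invertible exactly when its constant term is nonzero. Define
\begin{equation}
N=R^n/\row_R(zI-A).
\end{equation}
This module has finite dimension over $\K$ because $\det(zI-A)\neq0$. The classes $\bar e_j\in N$ of the unit vectors satisfy
\begin{equation}
z\bar e_i=\sum_{j\in P(i)}a_{ij}\bar e_j.
\label{eq.relation}
\end{equation}
For $\cS\subseteq\cX$, let $V_{\cS}$ be the submodule generated by $\{\bar e_j:j\in\cS\}$.

\begin{lem}\label{lem.criterion}
A set $\cS$ is observing if and only if:
\begin{enumerate}
\item each target has a path, possibly of length zero, to $\cS$;
\item $V_{\cT}\subseteq V_{\cS}$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $Q=\K^n/\row(\cO_{\cS})$, with $z$ acting as right multiplication by $A$. The set $\cS$ is observing if and only if $e_t$ vanishes in $Q$ for all $t\in\cT$. Write $Q=Q_0\oplus Q_1$, with $z$ nilpotent on $Q_0$ and invertible on $Q_1$. The map $\sum_l p_lz^l\mapsto\sum_l p_lA^l$ identifies $Q$ with $\K[z]^n$ modulo the rows of $zI-A$ and $C_{\cS}$. Hence $N/V_{\cS}=Q\otimes_{\K[z]}R=Q_0$, and condition 2 says that each target has zero component in $Q_0$. This condition is therefore necessary. So is condition 1, since column $t$ of $\cO_{\cS}$ is zero if $t$ has no path to $\cS$.

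For sufficiency, let $\cX'$ be the set of nodes with a path to $\cS$. The subspace $\K^{\cX'}$ is invariant and contains $\row(\cO_{\cS})$. It suffices to show that $z$ is nilpotent on their quotient, for then each target also has zero component in $Q_1$.

Suppose it is not. Over the algebraic closure of $\K$, the submatrix $A[\cX',\cX']$ then has a right eigenvector $v$ that vanishes on $\cS$ and has eigenvalue $\lambda\neq0$. Let $Z$ be the support of $v$, and normalize one entry to 1. A path from $Z$ to $\cS$ leaves $Z$ through an edge into some $i_0\in\cX'\setminus Z$. For each $i\in Z\cup\{i_0\}$, the equation $\sum_ja_{ij}v_j=\lambda v_i$ contains a weight with nonzero coefficient, and we solve for that weight. This expresses $|Z|+1$ weights as rational functions of the other weights and of $|Z|$ quantities, namely $\lambda$ and the remaining nonzero entries of $v$. That contradicts the algebraic independence of the weights.
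\end{proof}

For a submodule $V\subseteq N$, let $\mu(V)=\dim_{\K}(V/zV)$.

\begin{lem}\label{lem.generators}
A family in $V$ generates $V$ if and only if it spans $V/zV$. Every inclusion-minimal generating family has $\mu(V)$ members. If $V\subseteq V_{\cS}$, then $\mu(V)\leq|\cS|$.
\end{lem}

\begin{proof}
The first two statements are Nakayama's lemma. By the rank-nullity theorem, $\mu(V)$ is the dimension of the kernel of $z$ on $V$. It is thus monotone in $V$, and $\mu(V)\leq\mu(V_{\cS})\leq|\cS|$.
\end{proof}

The contribution of the hidden targets to \eqref{eq.relation} is
\begin{equation}
w_i=\sum_{j\in P(i)\cap\cH}a_{ij}\bar e_j\in V_{\cT}.
\end{equation}
For $\cS,\cI\subseteq\cX$, let $d(\cS,\cI)$ be the codimension over $\K$ of $V_{\cS}+\sum_{i\in\cI}Rw_i$ in $N$.

\begin{lem}\label{lem.matching}
The number $d(\cS,\cI)$ can be computed from the graph by one minimum-weight bipartite matching, with $O(n)$ vertices and weights in $\{0,1\}$.
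\end{lem}

\begin{proof}
Stack $zI-A$ and $C_{\cS}$. For each $i\in\cI$, append the row $\sum_{j\in P(i)\cap\cH}a_{ij}e_j$ and also add it to row $i$. The resulting matrix $M$ presents the quotient in question, and each $a_{ij}$ occurs in exactly one entry of $M$. By the Smith normal form, $d(\cS,\cI)$ is the least order of vanishing at $z=0$ of an $n\times n$ minor of $M$.

Join a row to a column when their entry is nonzero. Give this edge weight 1 if the entry equals $z$, and weight 0 otherwise. In a fixed minor, each perfect matching contributes a term whose order is its weight and whose lowest coefficient is a signed monomial in the $a_{ij}$. The monomial determines the matching: it identifies the entries used that contain some $a_{ij}$, and each row has at most one other nonzero entry. The lowest terms therefore do not cancel, and $d(\cS,\cI)$ is the minimum weight of a matching that covers all columns.
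\end{proof}

\begin{rem}
Condition 2 of Lemma~\ref{lem.criterion} is equivalent to $d(\cS,\emptyset)=d(\cS\cup\cT,\emptyset)$, so observing sets can be recognized in polynomial time. Such a test is already known \cite{Zhang2025}. The underlying facts on nonzero modes and on orders of minors are classical \cite{Hosoe1980,Murota2000}. We use the module formulation because it also counts generators, which is what placement requires.
\end{rem}

%-----------------------------------------------------------------------
\subsection{A local condition for hidden targets}

Let $\cI(\cS)=\{i\in\cX:V_{P(i)}\subseteq V_{\cS}\}$. These are the nodes whose predecessors carry no unobservable zero mode.

\begin{thm}\label{thm.local}
If $\cS\subseteq\cX\setminus\cH$ is observing, then the submatrix $A[\cI(\cS),\cH]$ has generic rank $h$. In particular, the hidden targets can be matched to distinct successors in $\cI(\cS)$.
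\end{thm}

\begin{proof}
Let $t\in\cH$. By Lemma~\ref{lem.criterion}, there are row vectors $\alpha,\beta$ over $R$ with
\begin{equation}
e_t=\alpha(zI-A)+\beta C_{\cS}.
\label{eq.certificate}
\end{equation}
This is an identity in the weights, so we may apply $\partial=\partial/\partial a_{ij}$ to the coefficient of each power of $z$. For every $j\in P(i)$, this gives
\begin{equation}
\alpha_ie_j=(\partial\alpha)(zI-A)+(\partial\beta)C_{\cS},
\label{eq.derivative}
\end{equation}
and hence $\alpha_i\bar e_j\in V_{\cS}$. If $\alpha_i(0)\neq0$, then $\alpha_i$ is invertible, so $i\in\cI(\cS)$.

Now set $z=0$ in \eqref{eq.certificate} and keep the columns in $\cH$. The last term vanishes because $\cS\cap\cH=\emptyset$. Thus the restriction of $e_t$ to $\cH$ is a combination of the rows of $A[\cI(\cS),\cH]$. As this holds for every $t\in\cH$, the rank is $h$.
\end{proof}

\begin{example}\label{ex.selfedge}
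Take $\cT=\cH=\{1\}$ and the edges $1\to1$, $2\to1$, $1\to3$, and $4\to3$. The path condition forces a sensor on node 3. However, $(1,-a_{11}/a_{12},0,-a_{31}/a_{34})^{\mathsf T}$ is a null vector of $A$ that this sensor does not see, so $\{3\}$ is not observing. The set $\{2,3\}$ is observing, because $\ddot x_3=a_{31}(a_{11}x_1+a_{12}x_2)$. An optimal sensor can thus lie upstream of every target.

In the reversed graph, a driver on node 3 does control the target. Self-edges on the targets alone therefore do not ensure strong duality, contrary to \cite[Cor.~1]{Montanari2023}. Self-edges on all nodes do, since then $N=0$.
\end{example}

%=======================================================================
\section{Minimum Sensor Placement}

%-----------------------------------------------------------------------
\subsection{An algorithm for all graphs}

Theorem~\ref{thm.local} suggests placing sensors in \textit{bundles}, each of which isolates the hidden targets in one state equation. The algorithm is as follows.

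\begin{enumerate}
\item Use greedy set cover to find $\cS_0\subseteq\cX\setminus\cH$ such that every target has a path to $\cS_0$.
\item For each node $i$, delete nodes from $P(i)\setminus\cH$ one at a time to obtain a minimal subset $\cB_i'$ with $V_{\cB_i'}=V_{P(i)\setminus\cH}$. Let $\cB_i=\cB_i'\cup(\{i\}\setminus\cH)$.
\item Form a list of items. Each $t\in\cT\setminus\cH$ gives an item with vector $\bar e_t$ and bundle $\{t\}$. Each $i\in\cX$ gives an item with vector $w_i$ and bundle $\cB_i$.
\item Scan the items in order of nonincreasing bundle size, and delete an item whenever the other remaining vectors generate $V_{\cT}$. Return the union of $\cS_0$ and the remaining bundles.
\end{enumerate}
The instance is declared infeasible if step 1 fails or if the full list does not generate $V_{\cT}$.

\begin{thm}\label{thm.alg}
For every graph and all $\cH\subseteq\cT$, the algorithm decides whether the MSPt is feasible. If it is, the algorithm returns an observing set $\cS\subseteq\cX\setminus\cH$ with
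\begin{equation}
|\cS|\leq(2+\ln r)\,k+\min\{h,k\}\min\{\Delta,k\}.
\label{eq.guarantee}
\end{equation}
It is deterministic and uses one greedy set cover and $O(n+|\mathcal E|)$ minimum-weight bipartite matchings.
\end{thm}

\begin{proof}
\textit{Running time.} Step 2 compares values $d(\cdot,\emptyset)$ of nested sets. The items indexed by $\cT'\subseteq\cT\setminus\cH$ and $\cI\subseteq\cX$ generate $V_{\cT}$ if and only if $d(\cT',\cI)=d(\cT,\emptyset)$. There are $O(n+|\mathcal E|)$ such tests, and Lemma~\ref{lem.matching} applies to each.

\textit{Correctness.} By \eqref{eq.relation}, $w_i-z\bar e_i\in V_{\cB_i'}$. If $i\notin\cH$, then $i\in\cB_i$ and so $w_i\in V_{\cB_i}$. If $i\in\cH$, then $z\bar e_i\in zV_{\cT}$. In both cases, $V_{\cB_i}\cap V_{\cT}$ contains an element congruent to $w_i$ modulo $zV_{\cT}$. The vector $\bar e_t$ of a target item lies in $V_{\{t\}}\cap V_{\cT}$. Since the remaining vectors span $V_{\cT}/zV_{\cT}$, so does $V_{\cS}\cap V_{\cT}$. Lemma~\ref{lem.generators} gives $V_{\cT}\subseteq V_{\cS}$, and step 1 gives the path condition. Hence any returned set is observing, and it avoids $\cH$ by construction.

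\textit{Size.} Let $\cS^*$ be an optimal set. It is a feasible cover in step 1, so that step succeeds and $|\cS_0|\leq(1+\ln r)k$.

By Theorem~\ref{thm.local}, each $\bar e_t$ with $t\in\cH$ is a combination of the $w_i$ with $i\in\cI(\cS^*)$. We can therefore build a basis of $V_{\cT}/zV_{\cT}$ by taking a maximal independent family of vectors $\bar e_t$, $t\in\cT\setminus\cH$, and completing it with such $w_i$. In particular, the full list generates $V_{\cT}$. The basis has $\mu(V_{\cT})\leq k$ members, of which at most $\min\{h,k\}$ are vectors $w_i$.

For $i\in\cI(\cS^*)$ we have $V_{\cB_i'}\subseteq V_{\cS^*}$, so Lemma~\ref{lem.generators} gives $|\cB_i'|\leq k$. Hence $|\cB_i|\leq1+\min\{\Delta,k\}$, and the bundle sizes of this basis sum to at most $k+\min\{h,k\}\min\{\Delta,k\}$. Step 4 is the reverse greedy algorithm for a minimum-cost basis of a linear matroid, so its total is no larger.
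\end{proof}

The bound \eqref{eq.guarantee} is $O(k^2)$ whatever the size of the network. Since also $|\cS|\leq n$, the approximation ratio is at most
\begin{equation}
2+\ln r+\min\{h,\Delta,k,\sqrt n\}.
\label{eq.ratio}
\end{equation}
In Example~\ref{ex.selfedge}, step 1 selects node 3 and step 4 retains $\cB_1=\{2\}$, which gives an optimal set.

\begin{rem}
Unless $\mathrm P=\mathrm{NP}$, the ratio $\ln r+O(1)$ cannot be improved to $(1-\varepsilon)\ln r$, even for $\Delta\leq3$. Given a set cover instance, let the elements be the targets. Connect the elements of each set to a new root through a private binary tree, and put a self-edge on every node. Then $N=0$, and every sensor can be moved to a root. The MSPt is thus the given instance, for which that ratio is NP-hard \cite{DinurSteurer2014}. When $N=0$, our algorithm reduces to the set cover method of \cite{Montanari2022}.
\end{rem}

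\begin{rem}
Ref.~\cite{Zhang2025} proposes greedy sensor selection based on supermodular set functions. We note that the deficiency $f(\cS)$ on the left side of \eqref{eq.rank} is not supermodular in general. For the graph $1\to3\leftarrow2$ with target 1, we have $f(\emptyset)=f(\{2\})=f(\{3\})=1$ and $f(\{2,3\})=0$. Bundles account for such sensors, which are useful only together. Corollary~\ref{cor.duality} below shows that a logarithmic ratio for all graphs is NP-hard to achieve by any method.
\end{rem}

%-----------------------------------------------------------------------
\subsection{Lower bounds and the limits of duality}

The remaining difficulty of the MSPt is to choose bundles that share sensors. We isolate it in the following \textit{selection problem}. An instance consists of a finite set $\Lambda$ of \textit{labels} and nonempty families $\mathcal F_1,\ldots,\mathcal F_r$ of subsets of $\Lambda$, called \textit{options}. Its value is
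\[
u=\min\{|o_1\cup\cdots\cup o_r|:o_i\in\mathcal F_i\}.
\]
This is the minimum monotone satisfying assignment problem for AND-OR-AND formulas \cite{DinurSafra2004}, a form of red-blue set cover \cite{Carr2000}.

Given an integer $W\geq1$, we construct three graphs, each with $\cH=\cT=\{t_1,\ldots,t_r\}$. Options in different families are regarded as distinct.
\begin{itemize}
\item The graph $\cG_1$ contains the targets, $W$ copies of each label, and two nodes $p_o,p_o'$ for each option $o$. For $o\in\mathcal F_i$, there are edges into $p_o$ from $t_i$, from $p_o'$, and from all copies of the labels in $o$. There is also an edge $p_o\to p_o'$.
\item The graph $\cG_2$ is $\cG_1$ with every edge made bidirectional. It is undirected and bipartite.
\item The graph $\cG_3$ is $\cG_1$ with a self-edge and $r+W|\Lambda|+1$ new private predecessors added at each target.
\end{itemize}

\begin{lem}\label{lem.gadget}
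In each of $\cG_1$, $\cG_2$, and $\cG_3$, we have $k=r+Wu$.
\end{lem}

\begin{proof}
For an optimal selection, measure the nodes $p'_{o_i}$ and all copies of the selected labels. The state equation of $p'_{o_i}$ gives the state of $p_{o_i}$, whose own equation then gives that of $t_i$. Thus $k\leq r+Wu$.

Conversely, call the targets and the label copies \textit{free}. In $\cG_3$, also call all but one of the private predecessors of each target free. Any values on the free nodes extend to a null vector of $A$. To see this, set each $p_o$ to zero and solve row $p_o$ for $p_o'$. In $\cG_3$, also solve row $t_i$ for the remaining private predecessor. The classes of the free nodes are therefore independent in $N/zN=\K^n/\row(A)$. The image of $V_{\cS}$ in this space has dimension at most $|\cS|$, so $V_{\cS}$ contains the classes of at most $|\cS|$ free nodes.

Let $\cS\subseteq\cX\setminus\cH$ be observing. By Theorem~\ref{thm.local}, each $t_i$ has a successor in $\cI(\cS)$. If that successor is $t_i$ itself for some $i$, then $|\cS|\geq r+W|\Lambda|$. Otherwise the successors are nodes $p_{o_i}$ with $o_i\in\mathcal F_i$, and their free predecessors give $|\cS|\geq r+W|\bigcup_io_i|$.
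\end{proof}

\begin{cor}\label{cor.duality}
Approximating the MSPt with $\cH=\cT$ within any fixed power of $\log n$ is NP-hard, even for undirected graphs. Consequently, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time reduction from the MSPt to the MDPt turns $\rho$-approximate driver sets into $\mathrm{poly}(\rho)$-approximate sensor sets.
\end{cor}

\begin{proof}
For every $\varepsilon>0$, the selection problem on instances of size $\ell$ is NP-hard to approximate within $2^{\log^{1-\varepsilon}\ell}$ \cite{DinurSafra2004}. Taking $W=r$ gives $k=r(1+u)$, which preserves gaps up to a factor of two. The second statement follows from Remark~\ref{rem.drivers}.
\end{proof}

The corollary allows the reduction to change the graph and the targets arbitrarily. It does not, however, exclude a guarantee such as $k^{1.01}$. To determine the exponent, we use the following hypothesis.

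\begin{assump}\label{assump.subexp}
For some $\gamma>0$, no bounded-error randomized algorithm decides 3SAT with $m$ clauses in time $2^{O(m^\gamma)}$.
\end{assump}

This is the standard hypothesis that NP has no randomized subexponential-time algorithms, used for instance in \cite{Khot2006}.

\begin{thm}\label{thm.lower}
Under Assumption~\ref{assump.subexp}, there is a constant $c$ such that no polynomial-time algorithm for the MSPt with $\cH=\cT$ returns at most $k^2/(\ln k)^c$ sensors on all feasible instances with sufficiently large $k$. This holds within each of the following classes:
\begin{enumerate}
\item instances with $\Delta\leq k$;
\item undirected bipartite graphs;
\item graphs in which every target has a self-edge.
\end{enumerate}
\end{thm}

\begin{proof}
See Appendix~A.
\end{proof}

The hard instances in the first class have $h,\Delta\leq k$, with $h$ and $\Delta$ tending to infinity. Hence the dependence of \eqref{eq.ratio} on each of $h$, $\Delta$, and $k$ is optimal up to polylogarithmic factors under Assumption~\ref{assump.subexp}. The second and third classes satisfy, respectively, the diagonalizability and self-edge conditions of \cite[Assumption~1]{Montanari2023}.

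One may ask whether Theorem~\ref{thm.alg} extends to sensors chosen from an arbitrary candidate set, as in \cite{Montanari2022,Zhang2025}. A stronger hypothesis rules this out.

\begin{assump}\label{assump.almost}
The statement in Assumption~\ref{assump.subexp} holds for every $\gamma\in(0,1)$.
\end{assump}

This is the randomized form of the almost-exponential time hypothesis of \cite{Manurangsi2026}. We do not use the exponential time hypothesis itself, which is reported there to have been refuted.

\begin{thm}\label{thm.candidates}
Suppose that sensors must lie in a given candidate set, and let $k$ be the corresponding optimum. Under Assumption~\ref{assump.almost}, for every constant $c\geq1$, no polynomial-time algorithm returns an observing set of at most $2^{k^c}$ candidates on all feasible instances. This holds even for one target in an undirected bipartite graph.
\end{thm}

\begin{proof}
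See Appendix~B.
\end{proof}

\begin{rem}
The closest earlier separation concerns numerical systems, where minimal controllability has a logarithmic approximation \cite{Olshevsky2014} but minimal reachability is hard within $2^{\log^{1-\varepsilon}n}$ under a complexity assumption \cite{Jadbabaie2019}. That reduction chooses the matrix entries, which is not possible with generic weights. It also does not determine the best guarantee as a function of the optimum.
\end{rem}

%=======================================================================
\section{Conclusion}

How well sensors can be placed depends on which nodes can be measured. If all nodes can, then every graph admits essentially the logarithmic guarantee available for drivers, without any strong duality condition. If targets may be hidden, the best polynomial-time guarantee is quadratic in the optimum, up to polylogarithmic factors and under Assumption~\ref{assump.subexp}, although the ratio remains logarithmic for bounded in-degree. If arbitrary nodes may be hidden, Assumption~\ref{assump.almost} excludes even an exponential guarantee. Driver placement has a logarithmic approximation in all three cases.

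These are worst-case results about generic rank, and they do not address the conditioning of the resulting observers. The best ratio as a function of $n$ alone also remains open, since our lower bounds do not match the $O(\sqrt n)$ in \eqref{eq.ratio}.

%=======================================================================
\section*{Appendix}

\subsection*{A. Proof of Theorem~\ref{thm.lower}}

We use the PCP theorem \cite{Arora1998} in the following form. For some $\delta>0$, a polynomial-time reduction maps each 3SAT formula to a 3SAT formula $\psi$. If the input is satisfiable, so is $\psi$. Otherwise every assignment falsifies at least a fraction $\delta$ of the clauses of $\psi$. For inputs with $m$ clauses, let $\nu$ bound the size of $\psi$, with $m\leq\nu\leq m^{O(1)}$.

We build a selection instance whose gap is nearly its number of families. The construction combines low-degree extensions \cite{Babai1991}, the identification of a listed polynomial by its values at random points (cf.\ \cite{Sudan2001}), and random sparsification of tests \cite{Zuckerman1996}.

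\textit{Construction.} Fix an integer $D\geq2$. Implicit constants may depend on $D$, and $\nu$ is large. Let $b=\lceil\nu^{1/D}\rceil$ and choose a prime $q\in[2b,4b]$. Identify the variables of $\psi$ with distinct points of $\{0,\ldots,b-1\}^D\subseteq\Fq^D$.

There are $L=Dq^{D-1}$ axis-parallel lines in $\Fq^D$, each parametrized by its varying coordinate. A label is such a line together with a univariate polynomial of degree less than $b$, so $|\Lambda|=Lq^b$. Set
\begin{gather*}
\ell=\lceil\nu^{1/D^3}\rceil,\qquad g=2^\ell,\qquad s=2\ell+2,\\
\tau=\lceil(s^D\ln q+2)/\delta\rceil,\qquad r=g\lceil\log_2|\Lambda|\rceil+2.
\end{gather*}

Generate $r$ families independently as follows. Draw $s$ uniform elements of $\Fq$, forming a set $\Pi$, and $\tau$ uniform clauses, all independently. Let $Y\subseteq\Fq$ consist of $\Pi$ and all coordinates of the variables in these clauses. An option consists of one label for each axis-parallel line meeting $Y^D$, subject to two requirements:
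\begin{itemize}
\item at each $x\in Y^D$, the polynomials of the $D$ lines through $x$ have a common value $f(x)$;
\item the $\tau$ clauses are satisfied when a variable $x$ is read as true if and only if $f(x)=1$.
\end{itemize}
Since $|Y|\leq s+3D\tau=O(\nu^{1/D^2}\log\nu)$, the number of labelings to examine is at most $q^{bD|Y|^{D-1}}=2^{O(\nu^{2/D})}$. The whole instance is thus built in time $2^{O(\nu^{2/D})}$.

\textit{Satisfiable case.} Interpolate a satisfying assignment by a polynomial of degree less than $b$ in each of the $D$ variables. Its restrictions to the lines form $L$ labels, which contain an option of every family. All families are therefore nonempty, and $u\leq L$.

\textit{Unsatisfiable case.} Fix a set $\Lambda_0$ of $g$ labels. We show that a random family has an option inside $\Lambda_0$ with probability at most $1/2$.

Two distinct polynomials of degree less than $b$ agree at a random point with probability at most $1/2$. Except with probability $g^22^{-s}=1/4$, any two distinct polynomials occurring in $\Lambda_0$ therefore differ on $\Pi$. Fix such a $\Pi$.

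For each function $\phi:\Pi^D\to\Fq$, we define $f_\phi:\Fq^D\to\Fq$ successively on the sets $E_j=\Fq^j\times\Pi^{D-j}$. On $E_0$, let $f_\phi=\phi$. For $x\in E_j\setminus E_{j-1}$, consider the line through $x$ in direction $j$. Its points with parameter in $\Pi$ lie in $E_{j-1}$, and at most one label of $\Lambda_0$ on this line agrees with $f_\phi$ at all of them. Let $f_\phi(x)$ be the value of that label at $x$, or 0 if there is no such label.

Suppose that an option lies inside $\Lambda_0$ and defines $f$, and let $\phi$ be the restriction of $f$ to $\Pi^D$. Then $f=f_\phi$ on $Y^D\cap E_j$ for every $j$, by induction. Indeed, for $x\in Y^D\cap(E_j\setminus E_{j-1})$, the points used to define $f_\phi(x)$ lie in $Y^D\cap E_{j-1}$, so the unique matching label is the one in the option. Hence $f_\phi$ satisfies all $\tau$ clauses.

There are at most $q^{s^D}$ functions $f_\phi$, and they do not depend on the sampled clauses. The probability that one of them satisfies all these clauses is at most $q^{s^D}(1-\delta)^\tau\leq e^{-2}<1/4$. This proves the bound $1/2$.

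By independence and a union bound over $\Lambda_0$, the probability that some $g$ labels contain an option of every family is at most $|\Lambda|^g2^{-r}\leq1/4$.

\textit{Reduction.} If some family is empty, report that the formula is unsatisfiable. Otherwise apply Lemma~\ref{lem.gadget} with $W=r$. The graphs $\cG_2$ and $\cG_3$ belong to the second and third classes. The graph $\cG_1$ belongs to the first: all options of a family have equal size, which is at most $u$, so $\Delta\leq2+Wu\leq k$.

In the satisfiable case, $r\leq k\leq k_0:=r(L+1)$. In the unsatisfiable case, with probability at least $3/4$, either a family is empty or $k>rg$. Since $L=O(\nu)$ and $r/g=O(\nu)$,
\[
\frac{k_0^2}{rg}=O(\nu^3),\qquad \ln k_0\geq\nu^{1/D^3}\ln2.
\]
For $c=4D^3$ and large $\nu$, it follows that $k_0^2/(\ln k_0)^c<rg$. The function $x^2/(\ln x)^c$ is increasing for large $x$. An algorithm with the stated guarantee thus returns fewer than $rg$ sensors in the satisfiable case, and so distinguishes the two cases. This decides 3SAT with bounded error in time $2^{O(\nu^{2/D})}$, which contradicts Assumption~\ref{assump.subexp} once $D$ is large enough. \hfill$\square$

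\subsection*{B. Proof of Theorem~\ref{thm.candidates}}

We use three known results. Below, $\hom(J,\Gamma)$ is the number of graph homomorphisms from $J$ to $\Gamma$.
\begin{itemize}
\item In the PCP theorem, $\psi$ can be taken to have $\nu\leq m(\log m)^{O(1)}$ variables, each occurring in at least one and at most $d_0$ clauses, for a constant $d_0$ \cite{Dinur2007}. Taking disjoint copies, we assume $\nu\geq m$.
\item If $J$ is a $\theta$-regular bipartite graph on $v$ vertices and $\Gamma$ is any graph, possibly with loops, then $\hom(J,\Gamma)\leq\hom(K_{\theta,\theta},\Gamma)^{v/(2\theta)}$ \cite{Galvin2004}.
\item There is a constant $c_0$ such that, for $\theta,v\geq3$, every graph on $v$ vertices with average degree at least $c_0\theta^2\log_2\log_2v$ has a $\theta$-regular subgraph \cite[Th.~1.4]{Chakraborti2024}.
\end{itemize}
The graph of partial assignments and its biclique count are adapted from \cite{Manurangsi2026}, and sampling from this graph follows \cite{Chalermsook2020}. The last two results above let us pass from bicliques to all small dense subgraphs.

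\textit{Partial assignments.} Fix $\varepsilon>0$ with $13c\varepsilon<1-6\varepsilon$, and set
\begin{gather*}
s=\lceil\nu^\varepsilon\rceil,\quad \eta=\frac{\delta\nu}{18d_0(s+1)^3},\quad \theta=\lceil4\nu/\eta\rceil,\\
g=\lfloor e^{\eta/(8\theta)}\rfloor,\quad W=\lceil c_0\theta^2\log_2\nu\rceil,\quad \kappa=2W+3.
\end{gather*}
Consider words of length $\nu$ over an alphabet consisting of 0, 1, and $s$ blank symbols. A word is \textit{good} if its nonblank entries falsify no clause. Let $\Gamma$ be the graph, with loops, in which two good words are adjacent unless some position is 0 in one and 1 in the other. We claim that, if $\psi$ is unsatisfiable,
\begin{equation}
\hom(K_{\theta,\theta},\Gamma)\leq4^\nu\big((s+1)^{2\nu}e^{-\eta}\big)^\theta.
\label{eq.biclique}
\end{equation}

In any such homomorphism, each position has one of four types: all left words are blank, all right words are blank, no word has a 0, or no word has a 1. Fix the types, in one of $4^\nu$ ways. Let $Z_1$ and $Z_2$ count the good words allowed on the two sides. It suffices to show that $Z_1Z_2\leq(s+1)^{2\nu}e^{-\eta}$.

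If goodness is ignored, a position contributes a factor $(s+1)^2-1$ to $Z_1Z_2$ for the first two types and $(s+1)^2$ for the last two. The bound follows if at least $\delta\nu/(6d_0)$ positions have one of the first two types.

Otherwise, consider the partial assignment that gives each position of the last two types its permitted Boolean value. Any extension falsifies at least $\delta\nu/3$ clauses, of which fewer than $\delta\nu/6$ involve the other positions. Hence the partial assignment falsifies at least $\delta\nu/(18d_0)$ clauses with pairwise disjoint variables. A uniform word allowed by the types on the left is nonblank on all variables of such a clause with probability at least $(s+1)^{-3}$, independently across these clauses. It is therefore good with probability at most $e^{-\eta}$, which proves \eqref{eq.biclique}.

\textit{Sampling.} Let $\pi=((s+1)/(s+2))^\nu$, and draw $\lceil2\kappa/\pi\rceil$ uniform words independently. Let $\Gamma_0$ be the simple graph on the indices of the good samples, with adjacency inherited from $\Gamma$.

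If $\psi$ is satisfiable, each sample agrees with a fixed satisfying assignment at all its nonblank positions with probability $\pi$. Such samples are good and pairwise adjacent. Thus $\Gamma_0$ contains a clique on $\kappa$ vertices with probability $1-o(1)$.

If $\psi$ is unsatisfiable, let $J$ be a $\theta$-regular bipartite graph on $v$ vertices. By \eqref{eq.biclique} and \cite{Galvin2004}, $v$ independent words give a homomorphism from $J$ to $\Gamma$ with probability at most
\[
\big(2^{\nu/\theta}\pi e^{-\eta/2}\big)^v\leq\big(\pi e^{-\eta/4}\big)^v.
\]
There are at most $v^{\theta v}$ such graphs $J$, and at most $(3\kappa/\pi)^v$ choices of samples. The expected number of $\theta$-regular bipartite subgraphs of $\Gamma_0$ with at most $g$ vertices is therefore at most $\sum_{v\geq1}(3\kappa e^{-\eta/8})^v=o(1)$.

A graph with $v\leq g\leq 2^\nu$ vertices and more than $Wv$ edges has a spanning bipartite subgraph of average degree greater than $W$. By \cite{Chakraborti2024}, it then has a $\theta$-regular bipartite subgraph. Hence, with probability $1-o(1)$, every subgraph of $\Gamma_0$ on $v\leq g$ vertices has at most $Wv$ edges.

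\textit{Reduction.} Build $\cG_2$ with one target $t$, taking the vertices of $\Gamma_0$ as labels and its edges as options. Let the candidates be the nodes $p_o'$. Write $A_o$ for row $p_o$ of $A$ restricted to the free nodes, which are $t$ and the label copies. As in Lemma~\ref{lem.gadget}, a sensor on $p_o'$ determines the linear form $A_o$ of the free states.

Suppose that $\Gamma_0$ has a clique on $\kappa$ vertices, and orient it so that all out-degrees equal $W+1$. Match the $W$ copies of each vertex to $W$ of its outgoing edges, and match $t$ to an unused edge. This shows that the forms $A_o$ of the clique edges have full column rank on the $\kappa W+1$ states they involve. They determine the target, so $k\leq\kappa^2$.

Conversely, let $\cS$ be an observing set of candidates. Free values annihilated by all $A_o$ with $p_o'\in\cS$ extend to a null vector of $A$ that vanishes on $\cS$. That vector is unobservable, so it vanishes at $t$. Thus
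\[
e_t=\sum_{o\in E}\alpha_oA_o
\]
for a nonempty set $E$ of at most $|\cS|$ edges and nonzero $\alpha_o\in\K$. Differentiating with respect to each weight in these rows, as in \eqref{eq.derivative}, shows that their span contains $e_j$ for every free node $j$ they involve. If $E$ covers $v$ vertices, then $|E|\geq Wv+1$. In the unsatisfiable case, this forces $v>g$, and hence $|\cS|>g$, with probability $1-o(1)$.

Finally, $\kappa^2=O(\nu^{12\varepsilon}\log^2\nu)$ and $\ln g=\Theta(\nu^{1-6\varepsilon})$, so $2^{\kappa^{2c}}<g$ for large $\nu$. Report that the formula is unsatisfiable if the candidate set is not observing, or if the assumed algorithm returns more than $g$ sensors. Since $1/\pi\leq e^{\nu/s}$, this decides 3SAT with bounded error in time $2^{O(\nu^{1-\varepsilon})}\leq2^{O(m^{1-\varepsilon/2})}$, contradicting Assumption~\ref{assump.almost}. \hfill$\square$

%=======================================================================
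\end{document}
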